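# THE THREE-PARAMETER FAMILY OF CONJUGATE GRADIENT METHODS ON QUADRATICS WITH INEXACT LINE SEARCHES: ONE EXCEPTIONAL FORMULA

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper compares the members of the Dai–Yuan three-parameter family of conjugate gradient methods under the strong Wolfe line search with a fixed tolerance $\sigma\le 1/4$. The parameters are arbitrary real constants. The cost of a member is the worst-case number of iterations, without restarts, needed to reduce the error of a convex quadratic with condition number $\kappa$ by a fixed factor. For the formula $\beta_k=\|g_k\|^2/(2d_{k-1}^Ty_{k-1}-\|g_{k-1}\|^2)$ the cost is $O(\kappa^{3/4})$, and this exponent is sharp. For every other member, including the six classical methods, it is at least of order $\kappa/\log^3\kappa$. With a suitable restart period, the exceptional formula minimizes strongly convex functions with Lipschitz gradient and Hessian to relative accuracy $\varepsilon$ in $O(\kappa^{3/4}\log(1/\varepsilon))$ iterations, plus a number independent of $\varepsilon$. With Powell's restart criterion, every member needs at least of order $\kappa$ iterations in the worst case.

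## 1. INTRODUCTION

We are concerned with the problem

$$\min_{x\in R^n} f(x),\tag{1.1}$$

where $f$ is smooth. Write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$ and $y_k=g_{k+1}-g_k$. A conjugate gradient method for (1.1) is an iteration

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge2).\tag{1.2}$$

Its stepsize $\alpha_k>0$ is usually required to meet the strong Wolfe conditions

$$f_{k+1}-f_k\le\delta\alpha_kg_k^Td_k,\tag{1.3}$$

$$|g_{k+1}^Td_k|\le-\sigma g_k^Td_k.\tag{1.4}$$

Throughout we assume $0<\delta<\sigma\le1/4$, which covers the customary value $\sigma=0.1$.

Dai and Yuan [6] collected the best known choices of $\beta_k$ in the family

$$\beta_k=\frac{(1-\lambda)\|g_k\|^2+\lambda g_k^Ty_{k-1}}{(1-\mu-\omega)\|g_{k-1}\|^2+\mu d_{k-1}^Ty_{k-1}-\omega d_{k-1}^Tg_{k-1}}.\tag{1.5}$$

Their parameters may vary with $k$ in the prism $\lambda,\mu\in[0,1]$, $\omega\in[0,1-\mu]$. Its six vertices are the Fletcher–Reeves (FR), Polak–Ribière–Polyak (PRP), Hestenes–Stiefel, Dai–Yuan (DY), conjugate descent and Liu–Storey methods. They proved descent and convergence theorems under Powell's restart criterion [15], and they closed by asking how efficient methods can be found in the family.

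On a convex quadratic with exact line searches, all members coincide. They then reduce the error by a fixed factor in $O(\sqrt\kappa)$ iterations, where $\kappa$ is the condition number, whereas steepest descent needs of order $\kappa$. When only (1.3)–(1.4) are imposed, the members differ. A basic form of the question in [6] is therefore which of them keep an advantage over steepest descent.

The global convergence theory, for example [1, 5, 9], does not decide this. Cohen's local rate [2] assumes exact searches. Das Gupta, Freund, Sun and Taylor [7] obtained worst-case bounds for FR and PRP on smooth strongly convex functions, again with exact searches, and found no gain over steepest descent. A related lower bound on nonquadratic functions is in [11]. There are positive results for methods that leave the form (1.2). Dixon [8] and Nazareth [13] recover quadratic termination from inexact searches by using additional vectors, and Karimi and Vavasis [10] insert accelerated gradient steps. We know of no earlier bound $o(\kappa)$ for a formula (1.5) that holds for all steps satisfying (1.3)–(1.4) with $\sigma$ fixed.

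We allow $(\lambda,\mu,\omega)$ to be any fixed point of $R^3$. Fix $\varepsilon\in(0,1)$ and let $f^*=\min f$. Define $N(\kappa)$ to be the supremum of all $k$ for which

$$f_{k+1}-f^*>\varepsilon(f_1-f^*)$$

is possible after $k$ iterations with descent directions and steps satisfying (1.3)–(1.4). Here $x_1$ is arbitrary, and $f$ ranges over the strictly convex quadratics, in any dimension, with condition number at most $\kappa$. The point $(\lambda,\mu,\omega)=(0,2,0)$ gives

$$\beta_k=\frac{\|g_k\|^2}{2d_{k-1}^Ty_{k-1}-\|g_{k-1}\|^2}.\tag{1.6}$$

We will prove that, for large $\kappa$,

$$c\,\kappa^{3/4}/\log^2\kappa\le N(\kappa)\le C\kappa^{3/4}\qquad\text{for (1.6)},\tag{1.7}$$

$$N(\kappa)\ge c\,\kappa/\log^3\kappa\qquad\text{for every other }(\lambda,\mu,\omega)\in R^3,\tag{1.8}$$

where $c,C>0$ do not depend on $\kappa$. Thus exactly one member improves on steepest descent by a power of $\kappa$, and it lies outside the prism.

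Formula (1.6) belongs to the extended one-parameter class of Dai and Yuan [4]. Their result, quoted in [6, (1.15)], gives its global convergence on general functions for $\sigma\le1/3$. Its special role does not seem to have been noticed.

The next section derives two identities on which both (1.7) and (1.8) depend. Section 3 proves the upper bound and extends it to nonquadratic functions. Section 4 treats $\lambda\ne0$ and Powell's criterion, and Section 5 gives the lower bounds for $\lambda=0$. The last section discusses the scope of the results.

## 2. A SCALED FORM AND TWO IDENTITIES

In this section $\lambda=0$, and all gradients are assumed to be nonzero. Put

$$a_1=\|g_1\|^{-2},\qquad a_{k+1}=a_k/\beta_{k+1},\qquad p_k=-a_kd_k,\qquad\gamma_k=\alpha_k/a_k.$$

With $p_0=0$, the method becomes

$$p_k=p_{k-1}+a_kg_k,\qquad x_{k+1}=x_k-\gamma_kp_k.\tag{2.1}$$

The slopes before and after the $k$-th search are measured by

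$$\rho_k=g_k^Tp_k,\qquad r_k=g_{k+1}^Tp_k.$$

Thus $r_0=0$, $\rho_1=1$ and

$$a_k\|g_k\|^2=\rho_k-r_{k-1}.\tag{2.2}$$

The product of $a_k$ and the denominator of $\beta_{k+1}$ equals $a_{k+1}\|g_{k+1}\|^2$. Hence

$$\rho_{k+1}-r_k=(1-\mu-\omega)(\rho_k-r_{k-1})+\mu(\rho_k-r_k)+\omega\rho_k,$$

and by induction

$$\rho_{k+1}=e_k+(1-\mu)r_k,\qquad\text{where } e_k=1+\omega\sum_{j<k}r_j.\tag{2.3}$$

Now let $f$ be quadratic with positive definite Hessian $H$, and put $h_k=p_k^THp_k$. Then

$$\gamma_kh_k=\rho_k-r_k,\qquad f_k-f_{k+1}=\frac{\gamma_k(\rho_k+r_k)}2=\frac{\rho_k^2-r_k^2}{2h_k}.\tag{2.4}$$

If $a_k,\rho_k>0$, condition (1.4) reads $|r_k|\le\sigma\rho_k$. It implies (1.3), because $(1-\sigma)/2>\delta$.

We can therefore construct runs of the method by prescribing the numbers $r_k$, subject to

$$|r_k|\le\tau_0e_k,\qquad\tau_0=\frac{\sigma}{10(1+|\mu|+|\omega|)}.\tag{2.5}$$

Indeed, both $\rho_k/e_{k-1}$ and $e_k/e_{k-1}$ are then within $1/40$ of $1$. It follows that $|r_k|\le\sigma\rho_k$ and

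$$\rho_k,\quad\gamma_kh_k,\quad a_{k+1}\|g_{k+1}\|^2\ \in\ [e_k/2,\,2e_k].\tag{2.6}$$

So every such run has positive $\beta_k$, descent directions and strong Wolfe steps.

An iteration consists of two operations on a pair $(g,p)$. The *search* replaces $g$ by $g-\gamma Hp$, and the *update* replaces $p$ by $p+ag$. For any pair define

$$r=g^Tp,\quad h=p^THp,\quad K=\|g\|^2h,\quad\nu=\frac{\|Hp\|^2}{h},\quad\theta=\frac{g^THg}{\|g\|^2},$$

$$\psi(r)=r(r-1),\qquad J=K-(2r-1)\,g^THp.$$

Suppose in addition that $H=\operatorname{diag}(1,\bar H)$ with $\bar H\preceq bI$ and $b<1$. Then we write $g=(u,\bar g)$, $p=(v,\bar p)$, $z=v\bar g-u\bar p$, and define

$$X=\frac{u^2}{\|g\|^2},\qquad Y=\frac{v^2}{h},\qquad\Phi=v^2\|g\|^2+z^T\bar H(I-\bar H)^{-1}z-(2r-1)uv.$$

The functions $J$ and $\Phi$ are modelled on the classical integrals of Joachimsthal and Uhlenbeck for geodesics and billiards on an ellipsoid; see [12]. We need only the following computation.

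**Lemma 2.1.** *A search preserves $J+\nu\psi(r)$, $\Phi+Y\psi(r)$ and $g^THp-\nu r$. An update preserves $J+\theta\psi(r)$, $\Phi+X\psi(r)$ and $g^THp-\theta r$.*

*Proof.* In a search, $\nu$ and $Y$ are constant. Differentiation with respect to $\gamma$ gives $r'=-h$, $(\|g\|^2)'=-2g^THp$ and $(g^THp)'=-\nu h$. Hence $J'=(2r-1)\nu h=-\nu\,(\psi(r))'$. Since $u'=-v$ and $z'=v(I-\bar H)\bar p$, we also have

$$\Phi'=-2v^2g^THp+2vz^T\bar H\bar p+2huv+(2r-1)v^2.$$

The first three terms cancel, and the last equals $-Y(\psi(r))'$.

In an update, $\theta$ and $X$ are constant. Differentiation with respect to $a$ gives $r'=\|g\|^2$, $h'=2g^THp$, $(g^THp)'=\theta\|g\|^2$, $v'=u$ and $z'=0$. Hence $J'=-(2r-1)\theta\|g\|^2=-\theta\,(\psi(r))'$ and $\Phi'=-(2r-1)u^2=-X(\psi(r))'$. □

Let $K_k,\nu_k,\theta_k,X_k,Y_k,u_k,v_k$ denote values at $(g_k,p_k)$. Let $V_k$ and $W_k$ be the values of $J+\nu\psi(r)$ and $\Phi+Y\psi(r)$ during the $k$-th search. As $J=\Phi=0$ for $p=0$, and $\psi(0)=\psi(1)=0$, the lemma gives $V_1=W_1=0$ and

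$$V_{k+1}-V_k=\psi(r_k)(\nu_{k+1}-\nu_k)+[\psi(r_k)-\psi(\rho_{k+1})](\theta_{k+1}-\nu_{k+1}),\tag{2.7}$$

$$W_{k+1}-W_k=\psi(r_k)(Y_{k+1}-Y_k)+[\psi(r_k)-\psi(\rho_{k+1})](X_{k+1}-Y_{k+1}).\tag{2.8}$$

When $e_k=1$, and in particular when $\omega=0$, relation (2.3) yields

$$\psi(r_k)-\psi(\rho_{k+1})=(\mu-2)\,r_k(1-\mu r_k).\tag{2.9}$$

This explains the value $\mu=2$. For $\omega=0$, the stepsize $\alpha_k$ is of order $1/K_k$ by (2.2) and (2.4). A large $V_k$ therefore means persistently small steps, the behavior that Powell [15] observed in the FR method. For $\mu=2$ the second term of (2.7) vanishes, whatever the line search error is. The first term is small when the direction turns slowly, and this is just what happens when the steps are small.

## 3. EFFICIENCY OF THE EXCEPTIONAL FORMULA

This section concerns formula (1.6). The letters $c$ and $C$ denote positive constants that depend at most on $\delta$.

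**Assumption 3.1.** The function $f$ is twice differentiable on $R^n$, with $\ell I\preceq\nabla^2f\preceq LI$ for some $\ell>0$, and $\nabla^2f$ is Lipschitz continuous with constant $M\ge0$.

We put $\kappa=L/\ell$ and $F_k=f_k-f^*$. Quadratics correspond to $M=0$.

By (2.3), $\rho_{k+1}=1-r_k$. Since $\sigma\le1/4$, induction with (1.4) and (2.2) gives

$$|r_k|\le\tfrac13,\qquad\tfrac23\le\rho_k\le\tfrac43,\qquad\rho_k-r_k\ge\tfrac12,\qquad\tfrac13\le a_k\|g_k\|^2\le\tfrac53.\tag{3.1}$$

In particular the denominator of (1.6) is positive and each $d_k$ is a descent direction. Moreover $\|p_k\|^2-\|p_{k-1}\|^2=a_k(\rho_k+r_{k-1})=a_k$. Together with (1.3), this gives

$$\|p_k\|^2=A_k:=a_1+\dots+a_k,\qquad\gamma_k\le\frac3{2\delta}(F_k-F_{k+1}).\tag{3.2}$$

We first show that the stepsizes can decay only slowly.

**Lemma 3.2.** *Let Assumption 3.1 hold, and let (1.2), (1.6) be used with steps satisfying (1.3)–(1.4). If*

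$$2M^2m(F_1-F_{m+1})\le\delta\ell^3,\tag{3.3}$$

*then $\alpha_k\ge cL^{-1}(1+\sigma k)^{-2/3}$ for all $k\le m$.*

*Proof.* Dividing $f$ by $L$, we may take $L=1$. Let $H_k$ be the mean of $\nabla^2f$ over the segment $[x_k,x_{k+1}]$, so that $g_{k+1}=g_k-\gamma_kH_kp_k$. Define

$$U(g,p,H)=J+\nu\psi(r)+8.$$

If $0\prec H\preceq I$ and $-1/3\le r\le4/3$, then $|g^THp|\le\sqrt K$ and $|U-K-8|\le2\sqrt K+1$. Hence

$$K/2+5\le U\le3K/2+11.\tag{3.4}$$

Put $U_k=U(g_k,p_k,H_k)$, so that $U_1=8$. Let $\tilde U,\tilde K,\tilde\nu$ denote values at $(g_{k+1},p_{k+1},H_k)$. Relations (2.7) and (2.9), with $H=H_k$, give

$$\tilde U-U_k=\psi(r_k)(\tilde\nu-\nu_k).$$

Here $|\psi(r_k)|\le2\sigma$. The numbers $\nu_k$ and $\tilde\nu$ are the Rayleigh quotients of $H_k$ at $w=H_k^{1/2}p_k$ and $\tilde w=H_k^{1/2}p_{k+1}$. Since $\|\tilde w-w\|\le a_{k+1}\|g_{k+1}\|$, we get from (3.1) and (3.4) that

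$$|\tilde\nu-\nu_k|\le\min\Big\{1,\frac{4\|\tilde w-w\|}{\|\tilde w\|}\Big\}\le\min\{1,7\tilde K^{-1/2}\}\le C\tilde U^{-1/2}.$$

Therefore

$$\tilde U^{3/2}\le U_k^{3/2}+C\sigma.\tag{3.5}$$

It remains to replace $H_k$ by $H_{k+1}$. Let $\eta_k=\|H_{k+1}-H_k\|/\ell$. By (1.3) and (1.4),

$$\ell\|x_{k+1}-x_k\|^2\le\gamma_k(\rho_k-r_k)\le2(F_k-F_{k+1})/\delta.$$

Thus (3.3) and the Cauchy–Schwarz inequality imply

$$\sum_{k<m}\eta_k\le\frac M\ell\sum_{k\le m}\|x_{k+1}-x_k\|\le1.$$

The replacement changes each of $h$ and $\|Hp\|$ by a factor between $(1+\eta_k)^{-1}$ and $1+\eta_k$. It changes $g^THp$ by at most $\eta_k\tilde K^{1/2}$. By (3.4), $U_{k+1}\le(1+C\eta_k)\tilde U$. Combining this with (3.5), we obtain $U_k^{3/2}\le C(1+\sigma k)$ for $k\le m$. Finally, (3.1) and (3.4) give

$$\alpha_k=a_k\gamma_k=\frac{a_k\|g_k\|^2(\rho_k-r_k)}{\|g_k\|^2\,p_k^TH_kp_k}\ge\frac1{12U_k}.\qquad\square$$

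To turn this into progress, we add convexity inequalities with the weights $a_k$. The use of a weighted sum of gradients for this purpose goes back to Nemirovsky and Yudin [14].

**Theorem 3.3.** *Let Assumption 3.1 hold, and let (1.2), (1.6) be used with any steps satisfying (1.3)–(1.4), where $0<\delta<\sigma\le1/4$. Then for every $m\ge1$,*

$$F_1-F_{m+1}\ge c\min\Big\{F_1,\ \frac{m^2F_1}{\kappa(1+\sigma m)^{2/3}},\ \frac{\ell^3}{M^2m}\Big\},\tag{3.6}$$

*the last term being omitted if $M=0$. Further, with $C_\varepsilon$ depending only on $\delta$ and $\varepsilon$,*

$$N(\kappa)\le C_\varepsilon\big(\sqrt\kappa+\sqrt\sigma\,\kappa^{3/4}\big).\tag{3.7}$$

*Proof.* Place the minimizer at the origin, and assume $F_{m+1}>0$. By convexity, (2.1) and (3.2),

$$a_kF_k\le a_kg_k^Tx_k=p_k^Tx_k-p_{k-1}^Tx_{k-1}+\gamma_{k-1}A_{k-1},$$

where the last two terms are absent for $k=1$. Put $Z_k=A_kF_k$. Since $F_k$ decreases, summation gives

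$$Z_j\le p_j^Tx_j+\sum_{k<j}\gamma_kA_k.$$

Strong convexity yields $p_j^Tx_j\le(2Z_j/\ell)^{1/2}\le Z_j/2+1/\ell$. Using (3.2) again, we find

$$Z_j\le\frac2\ell+\frac3\delta\sum_{k<j}Z_k\log\frac{F_k}{F_{k+1}}.$$

The discrete Gronwall inequality now gives $Z_m\le(2/\ell)(F_1/F_m)^{3/\delta}$.

Suppose that (3.3) holds. We have $(\sum_{k\le m}\sqrt{\alpha_k})^2\le A_m\sum_{k\le m}\gamma_k$. Lemma 3.2, (3.2) and the bound on $Z_m$ therefore show that

$$\frac{m^2}{\kappa(1+\sigma m)^{2/3}}\le C\Big(\frac{F_1}{F_{m+1}}\Big)^{1+3/\delta}\,\frac{F_1-F_{m+1}}{F_1}.\tag{3.8}$$

If (3.3) fails, or if $F_{m+1}\le F_1/2$, then (3.6) is immediate. Otherwise it follows from (3.8).

For a quadratic, (3.3) always holds. If $F_{m+1}>\varepsilon F_1$, the left side of (3.8) is bounded in terms of $\delta$ and $\varepsilon$. Considering the cases $\sigma m\le1$ and $\sigma m>1$ separately gives (3.7). □

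By (3.7), a tolerance $\sigma=O(\kappa^{-1/2})$ already preserves the order $\sqrt\kappa$ of the linear conjugate gradient method. (On a quadratic, (1.4) implies (1.3) with the constant $3/8$, so there the proof gives constants independent of $\delta$.) Periodic restarts give logarithmic dependence on $\varepsilon$.

**Corollary 3.4.** *Under the hypotheses of Theorem 3.3, let the method be restarted along $-g_k$ every $m$ iterations. Put $\Theta=M^2F_1/\ell^3$. The number of iterations needed to reach $F_k\le\varepsilon F_1$ is at most*

$$Cm\big(1+\log(1/\varepsilon)+m\Theta\big)\qquad\text{if } m=\lceil\sqrt\kappa+\sqrt\sigma\,\kappa^{3/4}\rceil,$$

$$C(1+\Theta)\,\kappa^{6/7}\big(1+\log(1/\varepsilon)\big)\qquad\text{if } m=\lceil\kappa^{3/7}\rceil.$$

*Proof.* Apply (3.6) to each cycle. For the first period, $2m^2\ge\kappa(1+\sigma m)^{2/3}$. The third term of (3.6) can be the smallest in at most $Cm\Theta$ cycles, and every other cycle reduces the error by a fixed factor. For the second period, each cycle multiplies the error by at most $1-c\kappa^{-3/7}/(1+\Theta)$. □

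## 4. THE CASE $\lambda\neq0$ AND POWELL'S RESTART CRITERION

From now on $f(x)=\frac12x^THx$. Constants may depend on the fixed parameters of the method and on $\varepsilon$, but not on $\kappa$, the dimension or the iteration number.

The next lemma shows that one slightly inexact search can give the ratio $g_k^Tg_{k-1}/\|g_k\|^2$ any prescribed value, at the end of a cycle that makes almost no progress.

**Lemma 4.1.** *Let $\chi\in R$ and $0<\tau\le\sigma$. For all large $\kappa$ there are a diagonal $5\times5$ matrix $H\succ0$ with condition number $\kappa$ and a starting point with the following property. After two steps of the linear conjugate gradient method, some step along its third direction $d_3$ gives*

$$|g_4^Td_3|\le\tau|g_3^Td_3|,\qquad g_4^Tg_3=\chi\|g_4\|^2,\qquad g_4=qSg_1.$$

*Here $S$ is diagonal with entries $\pm1$, and $1-C/\kappa\le q<1$ with $C$ depending only on $\chi$ and $\tau$.*

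*Proof.* For small $\eta>0$ let $Q(t)=1-2t(t-1)^2/\eta^2$. Then $Q=1$ at $t_1=0$ and $t_4=1$, while $Q=-1$ at three points

$$t_2=\eta^2+O(\eta^4),\qquad t_3=1-\eta+O(\eta^2),\qquad t_5=1+\eta+O(\eta^2).$$

For $\vartheta\in[0,1]$ define the weights

$$w_2=1,\quad w_3=\vartheta,\quad w_5=1-\vartheta,\quad w_4=t_2+\vartheta t_3+(1-\vartheta)t_5,\quad w_1=2-w_4.$$

Their sum is $4$, and $w_1,w_4=1+O(\eta)$. They satisfy

$$\sum w_iQ(t_i)=\sum w_iQ(t_i)t_i=0,\qquad\zeta:=\sum w_iQ(t_i)t_i^2=(2\vartheta-1)\eta+O(\eta^2).\tag{4.1}$$

Let $\kappa$ be so large that $\ell=t_5/(\kappa-1)\le\eta^2$. Set

$$H=\operatorname{diag}(t_i+\ell),\qquad g_1=(\sqrt{w_i})_{i=1}^5,\qquad S=\operatorname{diag}(Q(t_i)),\qquad q=1/Q(-\ell).$$

Then $1/4<q<1$. Define $g_4=qQ(H-\ell I)g_1=qSg_1$ and $x_4=H^{-1}g_4$. Since $qQ(-\ell)=1$, the vector $x_4-x_3$ lies in the span of the conjugate directions $d_1,d_2,d_3$. By (4.1), $g_4$ is orthogonal to $d_1$ and $d_2$, as is $g_3$. Hence $x_4-x_3$ is a multiple of $d_3$.

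Write $g_3=P(H)g_1/P(0)$ with $P$ a monic quadratic. Orthogonality of $g_3$ to $g_1$ and $Hg_1$ gives

$$P(0)=\frac{\sum_{i<j}w_iw_j(t_i+\ell)(t_j+\ell)(t_i-t_j)^2}{\sum_{i<j}w_iw_j(t_i-t_j)^2}.$$

This lies between two absolute positive multiples of $\eta^2$. By (4.1), the continuous function

$$\vartheta\mapsto\frac{g_4^Tg_3}{\|g_4\|^2}=\frac{\zeta}{4qP(0)}$$

is at most $-c_0/\eta$ at $\vartheta=0$ and at least $c_0/\eta$ at $\vartheta=1$, with $c_0>0$ absolute. For small $\eta$ we can thus choose $\vartheta$ so that its value is $\chi$.

Take $j\in\{3,5\}$ with $w_j\ge1/2$. The divided difference of $P$ at $t_1+\ell$, $t_4+\ell$, $t_j+\ell$ equals $1$, so $|P|$ is at least an absolute multiple of $\eta$ at one of these points. Therefore $\|g_3\|^{-2}=O(\eta^2)$, and

$$\frac{|g_4^Td_3|}{|g_3^Td_3|}=\frac{|g_4^Tg_3|}{\|g_3\|^2}=O(|\chi|\eta^2).$$

Fix $\eta$, depending only on $\chi$ and $\tau$, so that this is at most $\tau$. Then $1-q\le3\ell/\eta^2\le C/\kappa$. □

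Powell's criterion resets $d_k=-g_k$ whenever $|g_k^Tg_{k-1}|>\xi\|g_k\|^2$. Dai and Yuan also asked about the method [6, (4.29)], which minimizes $|\beta_k|$ over the prism at each iteration. We define $N(\kappa)$ for these variants in the same way as before.

**Theorem 4.2.** *We have $N(\kappa)\ge c\kappa$ for large $\kappa$, already in five variables, for each of the following methods:*

(i) *formula (1.5) with constant $\lambda\ne0$ and any constant $\mu,\omega$;*

(ii) *formula (1.5) with arbitrary, possibly varying, parameters and Powell's criterion with any $\xi>0$;*

(iii) *the method that minimizes $|\beta_k|$ over the prism.*

*Proof.* After each of the first two searches, which are exact, $g_k^Tg_{k-1}=0$. All the methods therefore produce the linear conjugate gradient directions $d_2$ and $d_3$.

In case (i), apply Lemma 4.1 with $\chi=1/\lambda$ and $\tau=\tau_0$. The numerator of $\beta_4$ is zero, and its denominator $\|g_3\|^2+\mu g_4^Td_3$ is positive. In case (ii), take $\chi=2\xi$ and $\tau=\sigma$, which causes a restart. In case (iii), take $\chi=2$ and $\tau=\sigma$, so that $\lambda=1/2$ gives $\beta_4=0$.

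In every case $d_4=-g_4=-qSg_1$. Since $S$ is orthogonal and commutes with $H$, the cycle can be repeated indefinitely. Thus $f_{3j+1}=q^{2j}f_1\ge(1-C/\kappa)^{2j}f_1$ for all $j$. □

## 5. LOWER BOUNDS IN THE CASE $\lambda=0$

All runs in this section obey (2.5). The plan is to make the steps small in two variables, and then to keep them small after further variables have been added.

Fix $b\in(0,1)$. If $\mu\ne2$, then $|3-\mu|\ne|1-\mu|$, and we take $b$ so close to $1$ that

$$|1+(2-\mu)/w|\ne|1-\mu|\qquad\text{for all } w\in[\sqrt b,1/\sqrt b].\tag{5.1}$$

If $r_k=0$, we call

$$(g,p)=\big(g_{k+1}/\|g_{k+1}\|,\ \|g_{k+1}\|\,p_k/e_k\big)$$

the *state* of the run, and $E=p^THp+g^THp$ its *level*. The recurrences are homogeneous: the gradients and the vectors $p_j$ may be multiplied by two positive constants, provided that $r_j,\rho_j,e_j$ are multiplied by their product. Hence the possible continuations of a run depend, up to scaling, only on its state.

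**Lemma 5.1.** *Let $\lambda=0$, $\mu,\omega\in R$ and $H=\operatorname{diag}(1,b)$. Finite runs satisfying (2.5) reach states of arbitrarily high level.*

*Proof.* Let $r_{k-1}=0$, and scale so that $e_{k-1}=1$. Then $\rho_k=e_k=1$, and the level is $E=V_k$. If all further searches are exact, (2.7) shows that the level is constant, and

$$E=K_j-g_j^THp_j=h_j\,g_j^Tg_{j+1}\qquad(j\ge k).\tag{5.2}$$

In particular, no later gradient vanishes if $E>0$.

Suppose instead that $r_k=\tau$ and $r_{k+1}=0$. The new level is

$$\frac{\hat K}{(1+\omega\tau)^2}+\frac{V_{k+1}-\hat K}{1+\omega\tau},\qquad\hat K=\|g_{k+2}\|^2h_{k+1}.$$

By (2.7) and (2.9), its derivative at $\tau=0$ is

$$D_k=\nu_k-(2-\mu)\theta_{k+1}+(1-\mu)\nu_{k+1}-\omega\big(\|g_{k+2}\|^2h_{k+1}+E\big),\tag{5.3}$$

evaluated on the run with exact searches.

For $k=1$ we have $E=0$ and, by quadratic termination, $g_3=0$. Let $g_1$ tend to $(1,0)$ with nonzero second component. Since $g_2^Tg_1=0$ and $p_2^THp_1=0$, we get $\nu_1\to1$ and $\theta_2,\nu_2\to b$. Thus $D_1\to1-b>0$, and positive levels can be reached.

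Assume that the supremum $E^*$ of the reachable levels is finite. The pairs $(g,p)$ with $\|g\|=1$, $g^Tp=0$ and level in $[E^*/2,E^*]$ form a compact set. Hence some limit of reachable states has level $E^*$. Consider the run with exact searches from this limit. Along it $D_k=0$ for every $k$. Otherwise one small error would produce a level above $E^*$, and by continuity the same steps would do so from a nearby reachable state.

Let $\omega\ne0$. By Lemma 2.1,

$$\theta_k-\nu_k=g_{k+1}^THp_k-g_k^THp_{k-1},$$

and $g_{k+1}^THp_k$ is bounded because the states are bounded. The first three terms of (5.3) add up to $(\nu_k-\nu_{k+1})-(2-\mu)(\theta_{k+1}-\nu_{k+1})$, which therefore has bounded partial sums. The last term has constant sign and modulus at least $|\omega|E^*$. This contradicts $D_k\equiv0$.

Let $\omega=0$. Since $g_{k+1}\perp p_k$ in the plane, the Rayleigh quotient of $H$ at $p_k$ is $1+b-\theta_{k+1}$. The identity $H^2=(1+b)H-bI$ then gives

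$$(1+b-\nu_k)(1+b-\theta_{k+1})=b.$$

Put $w_k=(1+b-\nu_k)/\sqrt b\in[\sqrt b,1/\sqrt b]$. The equation $D_k=0$ becomes

$$(\mu-1)(w_{k+1}-1)=\Big(1+\frac{2-\mu}{w_k}\Big)(w_k-1).$$

If $\mu=2$, then $w_k$ is constant. If $\mu\ne2$, then by (5.1) the modulus of $1+(2-\mu)/w$ is either uniformly smaller or uniformly larger than $|\mu-1|$. In the first case $w_k\to1$. In the second, boundedness forces $w_k\equiv1$. So in all cases $\theta_k$ converges.

Passing to a limit point of the states, we obtain a run with exact searches, level $E^*$ and constant $\theta_k$. Its gradients lie on at most two lines through the origin. Consecutive gradients are not parallel, because $\rho_k=1$ and $r_k=0$. Hence $g_{k+2}=tg_k$, and $t>0$ by (5.2). But then

$$0=g_{k+2}^Tp_{k+1}=t\,(1+a_{k+1}g_k^Tg_{k+1})>0,$$

a contradiction. □

We add variables as follows. Put $\varepsilon_1=(1-\varepsilon)/4$. Take a planar run of length $k_0$ ending at a level above a given $E_0$, and scale it so that its initial function value is $\varepsilon_1$. Add variables with eigenvalues in $[1/\kappa,b]$, which together contribute $1$ to $f_1$, and whose part of $g_1$ has norm $o(1)$ as $\kappa\to\infty$. Use the same $r_1,\dots,r_{k_0}$.

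Induction on (2.1)–(2.4) shows that, during these steps, the added parts of $g_j$ and $p_j$ have norm $o(1)$, and the other quantities tend to their planar values. So for large $\kappa$ the level still exceeds $E_0$, and $f_{k_0+1}\ge1$ by (2.4). Note also that

$$\varepsilon f_1=\varepsilon(1+\varepsilon_1)<1-2\varepsilon_1.\tag{5.4}$$

The first application extends the nonconvergence of the conjugate descent method, found in [3], to every $\omega\ne0$.

**Theorem 5.2.** *If $\lambda=0$, $\omega\ne0$ and $\mu\in R$, then $N(\kappa)=\infty$ for all large $\kappa$, already in three variables.*

*Proof.* Add one variable with eigenvalue $1/\kappa$; its component of $g_1$ is $\sqrt{2/\kappa}$. Rescale $p$ so that $e_{k_0}=1$. For $j>k_0$ take $r_j=-\tau_0e_j\operatorname{sign}\omega$. Then $e_j$ decreases geometrically, and $\sum_{j\ge k_0}e_j^2\le C$ with $C$ independent of $E_0$.

Let $J_0=K-2r\,g^THp$. By Lemma 2.1, a search preserves $J_0+\nu r^2$ and an update preserves $J_0+\theta r^2$. Hence $J_0$ changes by at most $C$ in total after step $k_0$. At the end of that step, $J_0=K$ and $E_0<K+\sqrt K$. At all later times, $J_0\le K+4\sqrt K$. For large $E_0$, it follows that $K$ stays above $E_0/2$.

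By (2.4), (2.6) and $\|g_j\|^2\le2f_j$,

$$f_j-f_{j+1}\le\frac{\rho_j^2\|g_j\|^2}{2K_j}\le\frac{8e_j^2}{E_0}f_j\qquad(j>k_0).$$

If $E_0$ is large enough, then $f_j\ge1-2\varepsilon_1$ for all $j$, and (5.4) completes the proof. □

It remains to treat $\lambda=\omega=0$, where $e_k\equiv1$. Put $s=1$ if $\mu\ne2$, and $s=2$ if $\mu=2$. Let $H=\operatorname{diag}(1,\bar H)$ with $0\prec\bar H\preceq bI$. The increments in (2.7) and (2.8) are bounded, and $K_j\le V_j+3\sqrt{K_j}+2$. Therefore

$$W_j\le Cj,\qquad K_j\le Cj.\tag{5.5}$$

Since $\bar H(I-\bar H)^{-1}\preceq\bar H/(1-b)$ and $|uv|=\sqrt{KXY}$, the definition of $\Phi$ gives

$$W_j\le C(K_j+1)(X_j+Y_j).\tag{5.6}$$

We now use each oscillation of the first coordinate to increase $W_j$. In view of (5.5), there can then be only few oscillations.

**Lemma 5.3.** *Let $\lambda=\omega=0$. There is a constant $W^*$, independent of $\bar H$, such that any run with $r_{k_0}=0$ and $W_{k_0}\ge W^*$ has an infinite continuation, satisfying (2.5), with the following properties. First, $W_j\ge1$ for $j\ge k_0$. Second, for every $m>k_0$ the sequence $u_{k_0},\dots,u_m$ changes sign at most $Cm^{s/(s+1)}(\log m)^{1/(s+1)}$ times.*

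*Proof.* Use exact searches, which leave $W_j$ unchanged, until the first $k>k_0$ with $v_{k-1}v_k\le0$. At this index $|v_k|\le a_k|u_k|$ and $a_k=\|g_k\|^{-2}$, so $Y_k\le X_k/K_k$. By (5.6), $K_k$ is large if $W^*$ is large, and

$$X_k\ge cW_k/K_k>0.\tag{5.7}$$

By symmetry assume $u_k>0$; then $v_k\ge0$. Scale $g$ and $p$ reciprocally so that $\|g_k\|=1$ and $h_k=K_k$.

Put $n=\lfloor\sqrt{K_k}/100\rfloor$. Let $\tau=-\tau_0$ if $\mu\le2$, and $\tau=\tau_0$ if $\mu>2$. We make a *block* of $n$ inexact searches,

$$r_k=\dots=r_{k+n-1}=\tau,\qquad\text{followed by } r_{k+n}=0.$$

By (2.6),

$$\|g_{j+1}-g_j\|\le2/\sqrt{h_j},\qquad\big|\sqrt{h_{j+1}}-\sqrt{h_j}\big|\le2/\|g_{j+1}\|.$$

Induction shows that $\|g_j\|^2$ and $h_j/K_k$ stay in $[1/2,2]$ for $k\le j\le k+n$. So $1/4\le a_j\le4$ and $0<\gamma_j\le4/K_k$ in this range. A second induction, on $u_{j+1}=u_j-\gamma_jv_j$ and $v_{j+1}=v_j+a_{j+1}u_{j+1}$, gives

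$$u_k/2\le u_j\le u_k,\qquad(j-k)u_k/8\le v_j\le4(j-k+1)u_k,$$

because the total decrease of $u_j$ is at most $16n^2u_k/K_k\le u_k/2$. Consequently, for $k\le j\le k+n$,

$$X_j\ge\frac{X_k}8,\qquad Y_j\le\frac{X_k}{16},\qquad Y_{k+n}-Y_k\ge\Big(\frac{n^2}{128}-1\Big)\frac{X_k}{K_k}\ge cX_k.\tag{5.8}$$

Summing (2.8) and using (2.9), we have

$$W_j-W_k=\psi(\tau)(Y_j-Y_k)+(\mu-2)\tau(1-\mu\tau)\sum_{i=k+1}^j(X_i-Y_i).$$

The second term is nonnegative, so $W_j\ge W_k-1$ throughout the block. Now take $j=k+n$. If $\mu\ne2$, the second term is at least $cnX_k$, and it dominates the first because $n$ is large. If $\mu=2$, then $\psi(\tau)>0$, and the first term is at least $cX_k$ by (5.8). In both cases (5.7) yields

$$W_{k+n}\ge(1+cn^{-s})W_k.\tag{5.9}$$

Continue with exact searches until the next $k'>k+n$ with $v_{k'-1}v_{k'}\le0$, if there is one, and start a new block there. Since $v_j$ does not change sign for $k\le j<k'$, the sequence $u_k,\dots,u_{k'}$ is monotone. The same holds before the first block.

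Suppose that $B$ blocks, of lengths $n_1,\dots,n_B$, have been completed by iteration $m$. Then $u_{k_0},\dots,u_m$ changes sign at most $B+2$ times. Clearly $\sum n_i\le m$, while (5.5) and (5.9) give $\sum n_i^{-s}\le C\log m$. The result follows from Hölder's inequality,

$$B\le\Big(\sum n_i\Big)^{s/(s+1)}\Big(\sum n_i^{-s}\Big)^{1/(s+1)}.\qquad\square$$

Few sign changes mean that the residual polynomial has few zeros in $(0,1)$. To exploit this, let $\varpi$ be the arcsine probability distribution on $[1/b,\kappa]$, and let $G(w)=\int\log|z-w|\,d\varpi(z)$. We use the following classical facts; see [16]. The function $G$ is continuous, is concave on $(-\infty,1/b]$, and takes its minimum value at every point of $[1/b,\kappa]$. Also,

$$\Delta:=G(0)-G(1/b)=\log\frac{\sqrt{b\kappa}+1}{\sqrt{b\kappa}-1},\qquad\int\frac{d\varpi(z)}z=\sqrt{b/\kappa}.\tag{5.10}$$

**Lemma 5.4.** *Suppose that $\Delta\le1$. Let $Q$ be a polynomial whose zeros are all positive, with $Q(0)=1$ and $Q(1)\ne0$. If $Q$ has $R$ zeros in $(0,1)$, then*

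$$\int Q(1/z)^2\,d\varpi(z)\ge|Q(1)|^{2\Delta}(9\kappa)^{-2\Delta R}.$$

*Proof.* Write $Q(t)=\prod(1-w_it)$. Then $\int\log|Q(1/z)|\,d\varpi=\sum(G(w_i)-G(0))$.

For $0<w<1$, concavity gives $G(w)-G(0)\ge-\Delta w\ge\Delta\log(1-w)$. For $w>1$ we claim that

$$G(w)-G(0)\ge\Delta\log\frac{w-1}{9\kappa}.$$

If $w\le3\kappa$, the right side is at most $-\Delta$, and the claim follows. If $w>3\kappa$, the left side is at least $\log((w-\kappa)/\kappa)$, which is positive and exceeds $\log((w-1)/(9\kappa))$. Now sum over the $w_i$ and apply Jensen's inequality. □

**Theorem 5.5.** *Let $\lambda=\omega=0$. For all large $\kappa$,*

$$N(\kappa)\ge\frac{c\,\kappa}{\log^3\kappa}\quad\text{if }\mu\ne2,\qquad N(\kappa)\ge\frac{c\,\kappa^{3/4}}{\log^2\kappa}\quad\text{if }\mu=2.$$

*Proof.* In the plane, $\nu=b+(1-b)Y$ and $\theta=b+(1-b)X$. Hence $V_k=(1-b)W_k$ by (2.7) and (2.8). Lemma 5.1 thus provides a planar run with $r_{k_0}=0$ and $W_{k_0}>W^*$. Necessarily $u_1\ne0$, and neither $k_0$ nor $u_1$ depends on $\kappa$.

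Take the Gauss quadrature rule with $\lceil\kappa\rceil+1$ nodes for the image of $\varpi$ under $z\mapsto1/z$. Its nodes lie in $(1/\kappa,b)$, its weights are positive, and it is exact up to degree $2\lceil\kappa\rceil+1$; see [17]. For each node add one variable, whose eigenvalue is the node and whose contribution to $f_1$ is the weight. By (5.10), the added part of $g_1$ has squared norm $2\sqrt{b/\kappa}$. For large $\kappa$ we therefore still have $W_{k_0}>W^*$, and we continue the run by Lemma 5.3.

We have $g_{j+1}=Q_j(H)g_1$, where $Q_0=1$, $Q_1=1-\alpha_1t$ and

$$Q_j=(1+c_j-\alpha_jt)Q_{j-1}-c_jQ_{j-2},\qquad c_j=\alpha_j\beta_j/\alpha_{j-1}>0.$$

By Sturm's theorem for such recurrences [17], the zeros of $Q_j$ are real and simple. Moreover, if $Q_j(t)\ne0$, the number of zeros below $t$ equals the number of sign changes in $Q_0(t),\dots,Q_j(t)$. Since $Q_i(0)=1$, all zeros are positive. Since $Q_i(1)=u_{i+1}/u_1$, those in $(0,1)$ are counted by the sign changes of $u_1,\dots,u_{j+1}$. The choice of the added variables ensures that

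$$f_{j+1}\ge\int Q_j(1/z)^2\,d\varpi(z)\qquad(j\le\kappa).\tag{5.11}$$

Let $k_0<m\le\kappa$. By (2.6), $|v_m|=|u_m-u_{m+1}|/\gamma_m\le2h_m|u_m-u_{m+1}|$. Insert this in (5.6), and use $W_m\ge1$ and (5.5). We obtain

$$\max\{u_m^2,u_{m+1}^2\}\ge\frac{c\|g_m\|^2}{(K_m+1)^2}\ge\frac{cf_m}{\kappa^3}.$$

So $Q_j(1)^2\ge cf_m/\kappa^3$ for $j=m-1$ or $j=m$. For this $j$, Lemma 5.4 and (5.11) give

$$f_m\ge f_{j+1}\ge(cf_m/\kappa^3)^{\Delta}(9\kappa)^{-2\Delta R},$$

where $R\le k_0+Cm^{s/(s+1)}(\log\kappa)^{1/(s+1)}$ by Lemma 5.3. As $\Delta=O(\kappa^{-1/2})$, taking logarithms shows that

$$\log f_m\ge-\frac{C\log\kappa}{\sqrt\kappa}\Big(1+m^{s/(s+1)}(\log\kappa)^{1/(s+1)}\Big).$$

Choose $m=\lfloor c'\kappa/\log^3\kappa\rfloor$ if $s=1$, and $m=\lfloor c'\kappa^{3/4}/\log^2\kappa\rfloor$ if $s=2$. For a small constant $c'>0$ and large $\kappa$, we get $f_m\ge1-2\varepsilon_1$. By (5.4), $N(\kappa)\ge m-1$. □

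Theorems 3.3, 4.2, 5.2 and 5.5 together prove (1.7) and (1.8).

## 6. CONCLUSIONS AND DISCUSSIONS

For constant parameters, no restarts and a fixed tolerance $\sigma\le1/4$, the worst-case cost on quadratics with large condition number is as follows.

| Parameters | $N(\kappa)$ |
|---|---|
| $\lambda\ne0$ (including PRP, Hestenes–Stiefel, Liu–Storey) | at least $c\kappa$ |
| $\lambda=0$, $\omega\ne0$ (including conjugate descent) | infinite |
| $\lambda=\omega=0$, $\mu\ne2$ (including FR, DY) | at least $c\kappa/\log^3\kappa$ |
| $(\lambda,\mu,\omega)=(0,2,0)$ | between $c\kappa^{3/4}/\log^2\kappa$ and $C\kappa^{3/4}$ |

In this sense the search for an efficient member, proposed in [6], has a unique answer. Formula (1.6) needs no more work or storage than the classical ones. It should be combined with periodic restarts, as in Corollary 3.4, since by Theorem 4.2 Powell's criterion removes its worst-case advantage.

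The lower bounds concern the worst steps that (1.3)–(1.4) allow. A particular line search may do better, and one that interpolates a quadratic exactly certainly does. The dimension in Theorem 5.5 grows with $\kappa$, and the lower bounds of Section 5 do not cover periodically restarted methods.

It remains open whether the logarithms can be removed, and whether varying parameters can give an exponent below $3/4$. No numerical experiments are reported here, and the practical behavior of (1.6) has yet to be tested.
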